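# Generalized Belief Transport: The Worst-Case Time to Reach a Conclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang and Shafto proved that a learner who repeatedly conditions an entropic optimal transport plan ends up believing a single hypothesis. We determine how long this takes. The worst-case number of rounds is found up to universal constants, jointly in the data distribution, the regularization, the range and separation of the costs, and the error. The upper bound holds for every prior and any number of hypotheses, and it includes unregularized transport. As the range of the costs grows, the worst-case error has a cutoff, whose exact location we compute.

## 1 Background and Main Results

**Sequential Belief Transport.** In *Generalized Belief Transport* (GBT) [Wang et al., 2023], a learner couples its belief about hypotheses with a distribution on data, observes a datum, and conditions the coupling on it. We consider hard marginal constraints, $\epsilon_\eta=\epsilon_\theta=\infty$, and a learner who knows the data distribution (the **PS** setting).

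Let $\mathcal D=\{1,\dots,n\}$, $n\ge2$, carry a distribution $\eta$ with $0<\eta_1\le\dots\le\eta_n$. A *problem* consists of a finite set $\mathcal H$, a prior $\theta_0\in\mathcal P(\mathcal H)$, and a real cost matrix $C$ with columns $c_h\in\mathbb R^n$. Write $\epsilon=\epsilon_P\in[0,\infty)$, and let $I(P)$ be the mutual information of a coupling $P$. When the marginals are fixed, $I(P)$ differs from negative entropy by a constant.

> **Algorithm 1** Sequential GBT with parameter $(\epsilon,\infty,\infty)$
>
> **initialize:** $\Theta_0=\theta_0$
>
> **for** $k=1,2,\dots$ **do**
> 1. Let $M_k$ minimize $\langle C,P\rangle+\epsilon I(P)$ over couplings $P$ of $\eta$ and $\Theta_{k-1}$.
> 2. Observe $d_k\sim\eta$, independent of the past.
> 3. Set $\Theta_k=M_k(d_k,\cdot)/\eta_{d_k}$.

The case $\epsilon=0$ is the discriminative learner. There a problem also includes an arbitrary rule for breaking ties, which may depend on past data. Our starting point is the following result.

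**Theorem A** [Wang et al., 2023, Theorem 10]. *Suppose $\epsilon>0$ and no two columns of $C$ differ by a constant vector. Then $\Theta_k$ converges in probability to a random point mass $Y$, with $\mathbb P(Y=\delta_h)=\theta_0(h)$.*

**Time to a Conclusion.** For $z\in\mathbb R^n$ put $\|z\|=\max_xz_x-\min_xz_x$. An *$(L,\Delta)$-problem* is one with
$$0<\Delta\le\|c_h-c_{h'}\|\le L\qquad\text{for all }h\ne h'.$$
Every problem in Theorem A has this form for some $L$ and $\Delta$. Corollary 6 shows that $Y$ exists as an almost sure limit for every $\epsilon\ge0$. Define the error $e_k=\mathbb E\,\mathrm{TV}(\Theta_k,Y)$ and the worst-case time
$$N=\min\{k:\ e_k\le\delta\text{ in every }(L,\Delta)\text{-problem}\}.$$
Two functionals of $\eta$ govern $N$. With $\mathrm{Ent}$ denoting Shannon entropy, they are
$$\kappa=\min_{1\le j<n}\frac{\mathrm{Ent}(\eta_1,\dots,\eta_j,\,1-\eta_1-\dots-\eta_j)}{j},\qquad \tau=\max_{1\le j\le n}\frac{\log(j/\delta)}{\eta_j}.$$
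The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

**Theorem 1 (PS).** *For all $n$, $\eta$, $\epsilon\ge0$, $L\ge2\Delta$ and $0<\delta\le1/4$,*
$$N\asymp T:=\frac{\log(L/\Delta)}{\kappa}+\Big(1+\frac{\epsilon^2}{\Delta^2}\Big)\tau,\qquad\text{where }\ \kappa\asymp\eta_1\log\frac1{\eta_1}.$$

**Theorem 2 (Cutoff).** *Fix $\eta$, $\epsilon\ge0$ and $\Delta>0$. For every $\delta\in(0,1)$,*
$$\lim_{L\to\infty}\frac{N}{\log L}=\frac1\kappa .$$

**Related Work.** Theorem A gives no rate. The closest quantitative result is that of Wang et al. [2020], who take $\eta$ uniform, fix a problem, and compute the asymptotic slope of the expected log posterior odds. That slope does not bound the error at any finite time. To our knowledge, no bound on $N$ has appeared before.

Our proofs view GBT as a noisy search. Related results concern noisy binary search [Burnashev and Zigangirov, 1974, Gretta and Price, 2024], posterior matching [Shayevitz and Feder, 2011, Mesa et al., 2019], and learning multinomial logits from queries [Chierichetti et al., 2026]. Those schemes are designed to be informative. In GBT an arbitrary prior dictates the queries, and we use only the fact that the answers have law $\eta$.

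Several tools are borrowed. Lemma 4 is the teaching interpretation of Wang et al. [2020, 2023]. Lemma 5 uses the affinity of Matusita [1967]. Integrating posterior tail masses over thresholds, as in Proposition 7, follows Waeber et al. [2013]. The use of volumes of thickened convex sets, including the double-cone estimate in Lemma 9, comes from Liu et al. [2021].

## 2 Proofs

**Notations.** Let $\mathcal F_k=\sigma(d_1,\dots,d_k)$. An *estimate after $k$ rounds* is an $\mathcal F_k$-measurable quantity. Put $Z_{xy}(h)=C_{xh}-C_{yh}$. For $h$ in the support of $\Theta_{k-1}$, put $p_k(x|h)=M_k(x,h)/\Theta_{k-1}(h)$.

We use the standard optimality conditions [Peyré and Cuturi, 2019]. A coupling $M_k$ is optimal if and only if there is $f_k\in\mathbb R^n$ such that, for all such $h$,
$$\begin{cases}p_k(x|h)\propto\exp\big((f_k(x)-C_{xh})/\epsilon\big),&\epsilon>0,\\[2pt] p_k(\cdot|h)\text{ is supported on }\arg\max_x\,(f_k(x)-C_{xh}),&\epsilon=0.\end{cases}\tag{1}$$
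We choose $f_k$ to be $\mathcal F_{k-1}$-measurable. For $r>0$ we read $e^{-r/0}$ as $0$.

**Lemma 3.** *(a) If $\mathcal D$ is partitioned into $j+1$ blocks, the block masses have entropy at least $j\kappa$.*

*(b) $\frac12\eta_1\log\frac1{\eta_1}\le\kappa\le3\eta_1\log\frac1{\eta_1}$, and $\kappa\le\frac{\log n}{n-1}$.*

*(c) $n\log(n/\delta)\le2\tau$.*

*Proof.* (a) The $i$ lightest blocks have total mass at least $\eta_1+\dots+\eta_i$. Hence the $j$-th vector in the definition of $\kappa$ majorizes the vector of block masses. Entropy is Schur concave.

(b) Take $j=1$ and $j=n-1$ for the upper bounds. For $i<n$ we have $\eta_i\in[\eta_1,\frac12]$, so concavity gives
$$\eta_i\log\tfrac1{\eta_i}\ge\min\big(\eta_1\log\tfrac1{\eta_1},\tfrac12\log2\big)\ge\tfrac12\eta_1\log\tfrac1{\eta_1}.$$
This gives the lower bound.

(c) Sum $\tau\eta_j\ge\log(j/\delta)$ over $j$ and use $n!\ge n^{n/2}$. □

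**Lemma 4.** *The process can be realized together with a random hypothesis $H\sim\theta_0$ such that $\Theta_k$ is the law of $H$ given $\mathcal F_k$, and $p_k(\cdot|H)$ is the law of $d_k$ given $H$ and $\mathcal F_{k-1}$.*

*Proof.* Draw $H\sim\theta_0$, and then draw $d_k\sim p_k(\cdot|H)$ in turn. Since $\Theta_{k-1}(h)p_k(d_k|h)=\eta_{d_k}\Theta_k(h)$, the outcome $(h,d_1,\dots,d_k)$ has probability $\Theta_k(h)\prod_{i\le k}\eta_{d_i}$. Thus the data are i.i.d. with law $\eta$, and $\Theta_k$ is the posterior. □

Given $\mathcal F_k$, the remaining rounds form a problem with prior $\Theta_k$. The propositions below can therefore be applied one after another, with parameters chosen from earlier data.

**Lemma 5.** *Let $x\ne y$, $0<a\le\min(\eta_x,\eta_y)$ and $r>0$. Suppose $Z_{xy}(h)-Z_{xy}(h')\ge r$ for all $h\in U$ and $h'\in U'$. Then*
$$\mathbb E\big[(\Theta_k(U)\Theta_k(U'))^{1/3}\mid\mathcal F_{k-1}\big]\le(1-\gamma(r))\,(\Theta_{k-1}(U)\Theta_{k-1}(U'))^{1/3},$$
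*where $\gamma(r)=\dfrac{ar^2}{3(r^2+16\epsilon^2)}$.*

*Proof.* We may assume that both sets have positive mass. Put $u_z=M_k(z,U)/(\eta_z\Theta_{k-1}(U))$, and define $v_z$ in the same way from $U'$. Both vectors have $\eta$-mean one, so
$$1-\sum_z\eta_z(u_zv_z)^{1/3}=\sum_z\eta_z\,g(u_z,v_z),\qquad g(u,v)=\frac{u+v+1}3-(uv)^{1/3}.$$
The AM–GM inequality for $\frac{u+v}2,\frac{u+v}2,\frac{4uv}{(u+v)^2}$ gives $g(u,v)\ge\frac13\big(\frac{u-v}{u+v}\big)^2$. Also $g(0,0)=\frac13$.

Let $\beta=e^{-r/(2\epsilon)}$. By (1),
$$M_k(x,h)M_k(y,h')\le\beta^2M_k(y,h)M_k(x,h')\qquad(h\in U,\ h'\in U').$$
Summing gives $u_xv_y\le\beta^2u_yv_x$, so $u_x\le\beta v_x$ or $v_y\le\beta u_y$. For one of $z=x,y$ we thus have $g(u_z,v_z)\ge\frac13\big(\frac{1-\beta}{1+\beta}\big)^2$. Conclude with $\tanh^2s\ge s^2/(1+s^2)$. □

**Corollary 6.** *In every $(L,\Delta)$-problem and for every $\epsilon\ge0$, $\Theta_k\to Y=\delta_H$ almost surely. Moreover, $e_k=1-\mathbb E\sum_h\Theta_k(h)^2$ is nonincreasing.*

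*Proof.* By Lemma 4, $\mathbb E[1-\Theta_k(H)]=\sum_{h\ne h'}\mathbb E\,\Theta_k(h)\Theta_k(h')$. For each pair $h\neq h'$ there are $x,y$ with $Z_{xy}(h)-Z_{xy}(h')\ge\Delta$. Each term therefore decays geometrically by Lemma 5, and $\sum_k(1-\Theta_k(H))<\infty$ almost surely. Monotonicity holds because $\Theta_k$ is a martingale. □

Let $H'$ be drawn from $\Theta_k$, independently of $H$ given $\mathcal F_k$. The variables $H$ and $H'$ have the same joint law with $d_1,\dots,d_k$. So any estimate $\hat c$ after $k$ rounds satisfies
$$e_k=\mathbb P(\|c_H-c_{H'}\|\ge\Delta)\le2\,\mathbb P(\|c_H-\hat c\|\ge\Delta/2).\tag{2}$$
For the upper bounds it is thus enough to estimate $c_H$. We first show how to sharpen a rough estimate of one difference of coordinates.

**Proposition 7.** *Let $x,y,a$ be as in Lemma 5. Let $J$ be a closed interval of length at most $R$, let $r>0$, and let $\delta\le1/2$. There is an estimate $\hat z$ after*
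$$k\lesssim\frac1a\Big[\log\Big(2+\frac Rr\Big)+\Big(1+\frac{\epsilon^2}{r^2}\Big)\log\frac1\delta\Big]$$
*rounds such that $\mathbb P\big(Z_{xy}(H)\in J,\ |Z_{xy}(H)-\hat z|>r\big)\le\delta$.*

*Proof.* It suffices to reach accuracy $2r$. Let $W(h)$ be the point of $J$ nearest to $Z_{xy}(h)$, and let $m_k$ be a median of $W$ under $\Theta_k$. For $s\ge0$ define
$$G_k(s)=\int_{\mathbb R}\big[\Theta_k(W\ge t+s)\,\Theta_k(W\le t)\big]^{1/3}dt.$$
Then $G_0(0)\le R$ and $G_k(s)\le G_k(0)$. For $s>0$, Lemma 5 shows that each round multiplies $\mathbb E\,G_k(s)$ by at most $1-\gamma(s)$.

The second factor in the integrand is at least $\frac12$ for $t\ge m_k$. The first is at least $\frac12$ for $t\le m_k-s$. Hence
$$\int_{m_k+s}^\infty\Theta_k(W\ge t)^{1/3}dt+\int_{-\infty}^{m_k-s}\Theta_k(W\le t)^{1/3}dt\le2G_k(s).$$
It follows that
$$G_k(0)\le2G_k(s)+2s,\qquad\Theta_k(|W-m_k|\ge2s)\le2G_k(s)/s.\tag{3}$$

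Suppose $\mathbb E\,G(0)\le8s$ at some time. After $\lceil3/\gamma(s)\rceil$ further rounds we have $\mathbb E\,G(s)\le s$, and so $\mathbb E\,G(0)\le4s$. Apply this successively with $s=2^ir,2^{i-1}r,\dots,r$, where $i=\lceil\log_2(2+R/r)\rceil$. Summing a geometric series, the number of rounds used is $\lesssim(i+1+\epsilon^2/r^2)/a$.

At this point $\mathbb E\,G(r)\le r$. Another $\lceil\log(2/\delta)/\gamma(r)\rceil$ rounds give $\mathbb E\,G(r)\le\delta r/2$. By (3), the current median is the required estimate. □

Proposition 7 gains a constant factor in accuracy every $1/a$ rounds. Once the costs are approximately known on a set of data of large mass, the gain improves to a power of $1/a$.

**Proposition 8.** *Let $y\in S\subset\mathcal D$, $x\notin S$, and $0<a\le\min(\eta_x,\eta(S)^2,\frac13)$. Given $r>0$ and $b\in\mathbb R^S$, let $\mathcal G$ be the set of $h$ with $|Z_{zy}(h)-b_z|\le r$ for all $z\in S$. If*
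$$k\ge\frac5a\Big(\frac{\log(L/r)}{\log(1/a)}+\log\frac1\delta\Big),$$
*then some estimate $\hat z$ after $k$ rounds satisfies*
$$\mathbb P\Big(H\in\mathcal G,\ |Z_{xy}(H)-\hat z|>2r+\epsilon\log\frac{1+k\eta_x}\delta\Big)\le2\delta.$$

*Proof.* Write $Z=Z_{xy}(H)$ and $\rho=r+\epsilon\log((1+k\eta_x)/\delta)$.

Step 1. We construct $\mathcal F_{j-1}$-measurable thresholds $s_j$ with the following property. On $\{H\in\mathcal G\}$, outside an event of probability at most $\delta$, every $j\le k$ satisfies
$$d_j=x\ \Rightarrow\ Z\le s_j+\rho,\qquad d_j\in S\ \Rightarrow\ Z\ge s_j-\rho.\tag{4}$$
For $\epsilon=0$, (1) shows that $s_j=f_j(x)-\max_{z\in S}(f_j(z)-b_z)$ works almost surely.

For $\epsilon>0$, define
$$q_j=\frac{e^{f_j(x)/\epsilon}}{\sum_{z\in S}e^{(f_j(z)-b_z)/\epsilon}},\qquad\Sigma_j=\sum_{i\le j}q_i\mathbf 1\{d_i\in S\},\qquad s_j=\epsilon\log(\Sigma_{j-1}+q_j).$$
Thus $\Sigma_j=e^{s_j/\epsilon}$ whenever $d_j\in S$. Condition on $H=h\in\mathcal G$, and write $\mathbb E_h$ for the conditional expectation. By (1),
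$$q_je^{-(Z+r)/\epsilon}\le\frac{p_j(x|h)}{p_j(S|h)}\le q_je^{-(Z-r)/\epsilon}.\tag{5}$$

By the upper bound in (5), the expected number of violations of the first implication is at most
$$e^{-(Z-r)/\epsilon}\ \mathbb E_h\sum_{j\le k}q_j\mathbf 1\{s_j<Z-\rho,\ d_j\in S\}\le e^{(r-\rho)/\epsilon}.$$
Indeed, if $j$ is the last index that contributes, the sum is at most $\Sigma_j<e^{(Z-\rho)/\epsilon}$.

A violation of the second implication forces $\Sigma_k>e^{(Z+\rho)/\epsilon}$. By Markov's inequality and the lower bound in (5), this has probability at most $e^{(r-\rho)/\epsilon}\,\mathbb E_h\#\{j\le k:d_j=x\}$. Averaging over $h$ bounds the total probability by $(1+k\eta_x)e^{(r-\rho)/\epsilon}=\delta$.

Step 2. Let $J_0$ be an interval of length $L$ containing all values of $Z_{xy}$. In round $j$, cut $J_{j-1}$ at its point nearest to $s_j$. Let $J_j$ be the closed left part if $d_j=x$, the closed right part if $d_j\in S$, and $J_{j-1}$ otherwise. Under (4), induction gives $\mathrm{dist}(Z,J_j)\le\rho$.

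Put $\alpha=1/\log(1/a)\le1$. If the left part has relative length $t$, the round multiplies $|J|^\alpha$, in conditional expectation, by at most
$$1-a(1-t^\alpha)-\sqrt a\,\alpha t.$$
If $t\le a^{1/4}$, the first subtracted term is at least $a(1-e^{-1/4})\ge a/5$. Otherwise the second is at least $a^{3/4}/\log(1/a)\ge a/4$. Therefore $\mathbb P(|J_k|>r)\le(L/r)^\alpha e^{-ak/5}\le\delta$. Take for $\hat z$ any point of $J_k$. □

**Cells.** Regard the columns $c_h$ as points of the $(n-1)$-dimensional space $\mathbb R^n/\mathbb R\mathbf 1$. There $\|\cdot\|$ is a norm, with unit ball $B$. Fix a horizon $k\ge1$, and put $\xi=\Delta+\epsilon\log(kn/\delta)$. For a compact convex set $A$ and a vector $f$, define
$$A^x=\{z\in A:\ z_x-z_y\le f(x)-f(y)+\xi\ \text{ for all }y\}.$$
Let $A_0$ be the convex hull of the columns, and let $A_j=A_{j-1}^{d_j}$, using $f=f_j$. By (1), each datum that would exclude $c_H$ has conditional probability at most $e^{-\xi/\epsilon}$. Hence
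$$\mathbb P(c_H\notin A_k)\le kn\,e^{-\xi/\epsilon}\le\delta.\tag{6}$$
For nonempty $A$, let $w_{xy}$ be the length of the range of $z_x-z_y$ on $A$.

**Lemma 9.** *Let $u\ge\xi$, let $\nu$ be the uniform probability on $K=A+uB$, and let $K_x=A^x+uB$. If $w_{xy}>0$, then $\nu(K_x\cap K_y)\le4nu/w_{xy}$.*

*Proof.* On $K_x\cap K_y$ the coordinate $z_x-z_y$ lies within $2u$ of $f(x)-f(y)$. Let $\sigma$ be the largest volume of a section of $K$ on which this coordinate is constant, normalized so that section volumes integrate to $\mathrm{vol}\,K$. Then $\mathrm{vol}(K_x\cap K_y)\le4u\sigma$. The cones joining this section to two points of $K$ that minimize and maximize the coordinate give $\mathrm{vol}\,K\ge\sigma w_{xy}/(n-1)$. □

Let $S_0=\{x:\eta_x\ge1/(2n)\}$, so that $\eta(S_0)\ge\frac12$. We say that a nonempty cell *has a core* if, for some $y\in S_0$, the set
$$S=\{x\in S_0:\ w_{xy}\le16n^{3/2}\xi\}$$
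has $\eta(S)\ge1/(8\sqrt n)$.

**Proposition 10.** *If $k\ge\frac{10n\log(1+L/\Delta)}{\log(4n)}+10\log\frac1\delta$, then with probability at least $1-2\delta$ the cell $A_k$ contains $c_H$ and has a core.*

*Proof.* Call a cell *spread* if it is nonempty and has no core. If $A_j$ is spread, so is $A_{j-1}$. Let $\bar\eta=\eta(\cdot\,|S_0)$. For a spread cell, Cauchy–Schwarz and Lemma 9 with $u=\xi$ give
$$\Big(\sum_x\bar\eta_x\nu(K_x)\Big)^2\le\sum_{x,y}\bar\eta_x\bar\eta_y\,\nu(K_x\cap K_y)\le\frac1{4\sqrt n}+\frac{4n}{16n^{3/2}}=(4n)^{-1/2}.$$
With $\alpha=1/\log(4n)$, Jensen's inequality yields
$$\sum_x\eta_x\nu(K_x)^\alpha\le1-\eta(S_0)(1-e^{-1/4})\le e^{-1/10}.$$

Put $V_j=\mathrm{vol}(A_j+\xi B)/\mathrm{vol}(\xi B)$ if $A_j$ is spread, and $V_j=0$ otherwise. We have shown that $\mathbb E\,V_j^\alpha\le e^{-1/10}\,\mathbb E\,V_{j-1}^\alpha$. Also $V_0\le(1+L/\Delta)^n$, and $V_k\ge1$ when $A_k$ is spread. Thus $A_k$ is spread with probability at most $\delta$. Combine this with (6). □

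The lower bounds come from four families of problems.

**Proposition 11.** *Under the assumptions of Theorem 1, $N\gtrsim T$. Under those of Theorem 2, $\liminf_{L\to\infty}N/\log L\ge1/\kappa$.*

*Proof.* When $\epsilon=0$, we break ties by choosing the optimal plan of least mutual information. For every $\epsilon\ge0$, data with equal rows of $C$ then have equal posteriors. Otherwise, averaging those posteriors would preserve the cost and the marginals and would lower $I$. Below, $\mathbf e_i$ is the $i$-th unit vector.

Step 1 (the range of the costs). Let $j$ attain the minimum defining $\kappa$, and let $g=\lfloor L/(2\Delta)\rfloor+1\ge\sqrt{L/\Delta}$. Take $\mathcal H=\{0,\dots,g-1\}^j$, the uniform prior, and $c_h=\Delta(h_1,\dots,h_j,0,\dots,0)$. This is an $(L,\Delta)$-problem with $m=g^j\ge2$ hypotheses.

Let $Q(x)$ be the block containing $x$ in the partition $\{1\},\dots,\{j\},\{j+1,\dots,n\}$. Posteriors agree within blocks, so $\Theta_k\le\Theta_{k-1}/\eta(Q(d_k))$. Put $X_k=-\sum_{i\le k}\log\eta(Q(d_i))$, a sum of i.i.d. terms of mean $j\kappa$. Then
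$$1-e_k\le\mathbb E\min(1,e^{X_k}/m)\le\frac1m+\Big(1-\frac1m\Big)\frac{k\kappa}{\log g},$$
where the second inequality uses convexity of the exponential on $[0,\log m]$. Thus $e_k\le\frac14$ requires $k\ge\log(L/\Delta)/(4\kappa)$.

If $k=\lfloor(1-\zeta)\log L/\kappa\rfloor$ with fixed $\zeta\in(0,1)$, the first inequality and the law of large numbers give $e_k\to1$ as $L\to\infty$. This proves the second assertion.

Step 2 (the rarest datum). Take two hypotheses, with $c_0=0$ and $c_1=\Delta\mathbf e_1$, and put $\beta=e^{-\Delta/\epsilon}$. For $v\in(0,1)$ let
$$\psi(v)=(1-\eta_1)v+\eta_1\frac{\beta v}{1-v+\beta v}\in(0,1).$$
By (1), if hypothesis $1$ has weight $\psi(v)$, then any datum other than $1$ updates that weight to $v$. Start from the $k$-th iterate $\psi^{k}(\frac12)$. Then $e_k\ge\frac12(1-\eta_1)^k\ge\frac12e^{-2k\eta_1}$. Hence $N\gtrsim\log(1/\delta)/\eta_1$.

Step 3 (many rare data). Let $16\le j\le n/2$. Take $\mathcal H=\{1,\dots,j\}$, the uniform prior, and $c_h=\Delta\mathbf e_h$. Put $\eta_*=\sum_{x>j}\eta_x\ge\frac12$.

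For a belief $\theta$ with $\max\theta\le\frac12$, consider the coupling whose posterior after $x\le j$ is $\theta^x=\theta(\cdot\mid h\ne x)$, and whose posterior after every $x>j$ is
$$\theta^*=\theta-\frac1{\eta_*}\sum_{x\le j}\eta_x(\theta^x-\theta).$$
This vector is nonnegative because $\theta^x\le2\theta$. The coupling has cost zero. We have $\chi^2(\theta^x|\theta)=\theta(x)/(1-\theta(x))\le2\theta(x)$, and Cauchy–Schwarz gives
$$\eta_*\chi^2(\theta^*|\theta)\le\sum_{x\le j}\eta_x\chi^2(\theta^x|\theta)\le2\eta_j.$$
Since $\mathrm{KL}\le\chi^2$, the coupling has mutual information at most $4\eta_j$. As $C\ge0$, the learner's plan obeys the same bound.

Let $\sigma$ be the first time at which $\max\Theta_k>\frac12$. The expected loss of entropy in a round equals the mutual information of the plan, so
$$\mathbb E\,\mathrm{Ent}(\Theta_{k\wedge\sigma})\ge\log j-4k\eta_j.$$
If $e_k\le\frac14$, then $\mathbb P(\sigma\le k)\ge\frac12$. Moreover $\mathrm{Ent}(\Theta_\sigma)\le\log2+\frac12\log j\le\frac34\log j$. The left side is therefore at most $\frac78\log j$, and $N\ge\log j/(32\eta_j)$. Together with Step 2, this gives $N\gtrsim\log(j/\delta)/\eta_j$ for every $1\le j\le n/2$.

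Step 4 (strong regularization). We use Fano's method. Let $\epsilon\ge\Delta$ and $j\le n/2$. Take $\mathcal H=\{0,\dots,j\}$, the uniform prior, $c_0=0$, and $c_h=\Delta\mathbf e_h$ for $h\geq1$.

By (1), $p_i(x|h)\le e^2p_i(x|h')$, and averaging over $h'\sim\Theta_{i-1}$ gives $p_i(x|h)\le e^2\eta_x$. Put $X=(c_{h'}-c_h)/\epsilon$, so that $|X|\le1$. With expectations under $p_i(\cdot|h)$,
$$\mathrm{KL}\big(p_i(\cdot|h)\,|\,p_i(\cdot|h')\big)=\mathbb EX+\log\mathbb Ee^{-X}\le\mathbb EX^2\le15\eta_j\Delta^2/\epsilon^2.$$

Draw $H'$ from $\Theta_k$. Over ordered pairs $h\ne h'$, the average of $\mathbb P(H'=h|H=h)$ is $1-e_k$, and the average of $\mathbb P(H'=h|H=h')$ is $e_k/j$. If $e_k\le\delta\le\frac14$, then the chain rule, data processing and joint convexity of KL give
$$15k\eta_j\Delta^2/\epsilon^2\ge(1-e_k)\log(j/e_k)-\log2\ge\tfrac14\log(j/\delta).$$

Finally, the terms of $\tau$ with $j>n/2$ are at most twice the term with $j=\lfloor n/2\rfloor$. Steps 2–4 thus give $N\gtrsim(1+\epsilon^2/\Delta^2)\tau$. With Step 1, $N\gtrsim T$. □

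**Proof of Theorem 1.** By Lemma 3 and Proposition 11, it remains to prove $N\lesssim T$. Put
$$r=\Delta+\epsilon,\qquad a_x=\min\Big(\eta_x,\frac1{64n}\Big),\qquad\delta_x=\frac\delta{x^2}.$$
Lemma 3 and the definition of $\tau$ give
$$\frac{\log(1/\delta_x)}{a_x}\lesssim\tau,\qquad\frac{\log(\eta_x/a_x)}{a_x}\le64n\log(64n)\lesssim\tau,\qquad a_x\log\frac1{a_x}\gtrsim\kappa.\tag{7}$$
The last bound uses $\eta_1/64\le a_x\le1/e$. We estimate $c_H$ in four consecutive blocks of rounds. Within a block, all estimates use the same data.

Step 1 (find a core). Apply Proposition 10 with the least admissible horizon $k_1$. By Lemma 3, $k_1\lesssim T$. With failure probability at most $2\delta$, we obtain $y\in S\subset S_0$ with $\eta(S)^2\ge1/(64n)$. For each $x\in S$ we also obtain an interval containing $Z_{xy}(H)$, of length at most $16n^{3/2}r\log(k_1n/\delta)$.

Step 2 (sharpen the core). Apply Proposition 7 to each $x\in S\setminus\{y\}$, with $a=1/(2n)$, accuracy $r$ and failure probability $\delta/n$. The number of rounds is
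$$k_2\lesssim n\log(k_1n/\delta)\le k_1+2n\log(n/\delta)\lesssim T.$$
With further failure probability at most $\delta$, we obtain $b\in\mathbb R^S$ with $b_y=0$ and $|Z_{xy}(H)-b_x|\le r$ on $S$.

Step 3 (locate the other coordinates). Apply Proposition 8 to each $x\notin S$, with parameters $a_x$ and $\delta_x$. By (7), a common number $k_3\lesssim T$ of rounds suffices. With further failure probability at most $2\sum_x\delta_x$, every $Z_{xy}(H)$ now lies in a known interval of length
$$R_x=4r+2\epsilon\log\frac{1+k_3\eta_x}{\delta_x}\ \lesssim\ \Delta\Big(1+\frac\epsilon\Delta\Big)(1+k_3a_x)\frac{\eta_x}{a_x\delta_x}.$$

Step 4 (sharpen all coordinates). Apply Proposition 7 to each $x\ne y$, with $a=a_x\le\eta_y$, accuracy $\Delta/5$ and failure probability $\delta_x$. By the bound on $R_x$ and (7), the number of rounds is
$$k_4\lesssim\max_x\frac1{a_x}\Big[k_3a_x+\log\frac{\eta_x}{a_x}+\Big(1+\frac{\epsilon^2}{\Delta^2}\Big)\log\frac1{\delta_x}\Big]\lesssim T.$$

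The resulting estimate satisfies $\|c_H-\hat c\|\le2\Delta/5$, except with probability at most $3\delta+3\sum_x\delta_x\le8\delta$. By (2), the error is at most $16\delta$. Replacing $\delta$ by $\delta/16$ multiplies $T$ by at most $3$. □

**Remark:** The upper bound uses separation only in the equality in (2). For any cost whose columns have diameter at most $L$, after $O(T)$ rounds two independent draws from the belief have columns within $\Delta$ of each other with probability at least $1-\delta$.

**Proof of Theorem 2.** The lower bound is in Proposition 11. For the upper bound we may assume $\delta\le\frac14$. Fix $\zeta\in(0,\kappa)$ and $\alpha\in(0,1)$ with $\alpha\kappa\le\eta_1$, and put
$$\Gamma=\frac{2n^2}\zeta,\qquad\lambda=(\kappa-\zeta)\,\frac{\sin\pi\alpha}\pi\,(n\Gamma)^{-\alpha}\le\eta_1.$$
We follow the cells at all scales at once. For nonempty $A$ define
$$F_A(u)=\log\frac{\mathrm{vol}(A+uB)}{\mathrm{vol}(uB)},\qquad\Phi(A)=\int_0^\infty F_A(u)\,u^{\alpha-1}du,$$
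and put $\Phi(\emptyset)=0$. Both quantities are nonnegative and monotone in $A$.

Step 1 (size of the potential). Let $\mathcal T$ be a minimum spanning tree on $\mathcal D$ for the weights $w_{xy}$. The differences $z_x-z_y$ along its edges are coordinates on $\mathbb R^n/\mathbb R\mathbf 1$. The dual basis consists of indicator vectors of cuts, which have norm one. So $A$ lies in a translate of a sum of segments of lengths $w_e$, $e\in\mathcal T$.

Suppose a convex body contains a translate of $uB$, and add to it a segment of length $w$ in a fixed direction. Its volume is multiplied by an affine function of $w$ that is at most $(1+w/u)^{n-1}$. Comparing slopes at $w=0$, this factor is at most $1+nw/u$. Adding the segments one at a time gives $F_A(u)\le\sum_e\log(1+nw_e/u)$.

For $u<\mathrm{diam}(A)/2$, the set $A+uB$ contains two disjoint translates of $uB$, so $F_A(u)\ge\log2$. Using $\int_0^\infty\log(1+1/u)u^{\alpha-1}du=\pi/(\alpha\sin\pi\alpha)$, we obtain
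$$\frac{\log2}\alpha\Big(\frac{\mathrm{diam}A}2\Big)^\alpha\le\Phi(A)\le\frac{\pi n^\alpha}{\alpha\sin\pi\alpha}\sum_{e\in\mathcal T}w_e^\alpha.\tag{8}$$

Step 2 (drift). We prove the following.

**Claim:** For every $A$ and $f$,
$$\sum_x\eta_x\Phi(A^x)\le(1-\lambda)\Phi(A)+\kappa n\xi^\alpha/\alpha.$$

If some $A^x$ is empty, the left side is at most $(1-\eta_1)\Phi(A)$, and the claim holds. Assume that none is empty, and fix $u\ge\xi$. Join $x$ and $y$ when $w_{xy}\le\Gamma u$. This graph has $j(u)+1$ components, where $j(u)=\#\{e\in\mathcal T:w_e>\Gamma u\}$.

For a component $Q$, let $t_Q=\max_{x\in Q}\nu(K_x)$, in the notation of Lemma 9. Choose one maximizer in each component. Bonferroni's inequality and Lemma 9 give
$$\sum_Qt_Q\le1+\binom{j(u)+1}2\frac{4n}\Gamma\le1+\zeta j(u).$$
By Jensen's inequality and Lemma 3(a),
$$\begin{aligned}\sum_x\eta_xF_{A^x}(u)-F_A(u)&\le\sum_Q\eta(Q)\log t_Q\\&\le\log\sum_Qt_Q+\sum_Q\eta(Q)\log\eta(Q)\le-(\kappa-\zeta)\,j(u).\end{aligned}$$
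For $u<\xi$ the left side is nonpositive by monotonicity. Furthermore,
$$\int_\xi^\infty j(u)u^{\alpha-1}du\ge\frac1\alpha\Big(\Gamma^{-\alpha}\sum_{e\in\mathcal T}w_e^\alpha-n\xi^\alpha\Big).$$
Integrating over $u$ and using the upper bound in (8) proves the claim.

Step 3 (conclusion). In this step constants may depend on every parameter except $L$, but not on the problem. Take the horizon $k=\lceil(\alpha/\lambda)\log L\rceil$, so that $\Delta\le\xi=O(\log\log L)$. Since $\Phi(A_0)=O(L^\alpha)$, iterating the claim gives $\mathbb E\,\Phi(A_k)=O(\xi^\alpha)$.

By (6), (8) and Markov's inequality, with probability at least $1-2\delta$ the cell $A_k$ contains $c_H$ and has diameter $O(\log\log L)$. Apply Proposition 7 to the pairs $(x,n)$, with accuracy $\Delta/5$ and failure probability $\delta/n$. This takes $o(\log L)$ further rounds, after which the error is at most $6\delta$ by (2).

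Replacing $\delta$ by $\delta/6$, we get $\limsup_{L\to\infty}N/\log L\le\alpha/\lambda$. The right side tends to $1/\kappa$ when we let $\alpha\to0$ and then $\zeta\to0$. □

## 3 Additional Examples

### 3.1 Setup

We evaluate the theorems for two data distributions. The first is uniform, which is the setting of sequential cooperative Bayesian inference [Wang et al., 2020]. The second is the highly uneven distribution $\eta_j=2^{j-1}/(2^n-1)$.

### 3.2 Results

For uniform $\eta$, the $j$-th ratio in the definition of $\kappa$ equals $\frac1n\big(\log n+\frac{\log(1+s)}s\big)$, where $s=j/(n-j)$. This decreases in $j$, so $\kappa=\log n/(n-1)$. Therefore
$$N\asymp\frac{n}{\log n}\log\frac L\Delta+\Big(1+\frac{\epsilon^2}{\Delta^2}\Big)n\log\frac n\delta,$$
and $N\sim(n-1)\log_nL$ as $L\to\infty$. A problem can have $L^{n-1+o(1)}$ hypotheses, while $k$ rounds have only $n^k$ outcomes. So, to leading order, the learner matches this counting bound.

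For the uneven distribution, $\kappa\asymp n2^{-n}$ and $\tau\asymp2^n\log(1/\delta)$. Therefore
$$N\asymp2^n\Big[\frac1n\log\frac L\Delta+\Big(1+\frac{\epsilon^2}{\Delta^2}\Big)\log\frac1\delta\Big].$$
Here the rarest datum sets the time, and the second term has no $\log n$.

For any $\eta$, Theorem 1 shows that a regularized learner is within a constant factor of the discriminative learner, in the worst case, exactly when
$$\frac{\epsilon^2}{\Delta^2}\lesssim1+\frac{\log(L/\Delta)}{\kappa\tau}.$$

These results assume finite costs, hard marginal constraints and a known $\eta$. We make no claim about finite $\epsilon_\eta$ or $\epsilon_\theta$, or about learners who estimate $\eta$.
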